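# Simple Regret Beyond the Zooming Dimension: Optimal Rates for Returning a Good Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for noisy black-box optimization are stated in terms of the zooming or near-optimality dimension. They deteriorate as near-optimal points become more plentiful, although the learner has to return only one of them. For finitely many arms, Zhao, Stephens, Szepesvári and Jun (2023) showed that the usual complexity can be divided by the number of good arms. We find the counterpart of this division for optimization over a hierarchical partition. The classical complexity is the electrical resistance of one path to an optimum, and we replace it by the effective resistance of all good paths together. One algorithm attains this bound at all accuracies simultaneously, and a lower bound shows that it is essentially tight. For Lipschitz functions on $[0,1]^d$, we determine the minimax sample complexity for every distribution of function values, up to logarithmic factors. If the $r$-optimal set has volume of order $r^\beta$, the exponent of $1/\varepsilon$ is $2+(\beta-2)_+(1-\beta/d)$, improving on the known $\min\{2+d-\beta,\max\{2,\beta\}\}$. If the near-optimality dimension is $z$ and the maximizers carry an $s$-dimensional measure, it is $2+z-s$, improving on $2+z$.

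## 1 Introduction

We study the maximization of an unknown function $f:\mathcal X\to\mathbb R$ from noisy evaluations. A query at $x$ returns an independent 1-sub-Gaussian observation with mean $f(x)$. After $T$ adaptive queries, the learner outputs $\hat x_T$. Write $f^*=\sup f<\infty$ and $\Delta(x)=f^*-f(x)$. The performance measures are the simple regret $\mathrm{SReg}_T=\mathbb E\,\Delta(\hat x_T)$ and the $\varepsilon$-error probability $\mathbb P(\Delta(\hat x_T)>\varepsilon)$.

Standard algorithms refine a hierarchical partition of $\mathcal X$. Their analyses charge $r^{-2}$ queries to every near-optimal cell at every scale $r\ge\varepsilon$. The total is about $\varepsilon^{-(2+z)}$, where $z$ is the zooming or near-optimality dimension (Kleinberg et al., 2008; Bubeck et al., 2011). Finding a good measure of difficulty for optimization over a given partition has been raised as a fundamental question (Grill et al., 2015; Bartlett et al., 2019, Section 2).

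Counting cells is the right measure when the learner must *certify* its output, as Bachoc et al. (2021) proved for exact evaluations. Simple regret asks for no certificate, so the learner may lose most good cells provided one survives. Zhao et al. (2023) used this freedom for finitely many arms: their analysis of Sequential Halving (SH) divides the complexity by the number of good arms. In a tree, good cells share ancestors, and losing one ancestor loses all of its descendants. The right divisor therefore depends on how the good cells are arranged.

We make two contributions. The first is a bound for arbitrary hierarchies. We show that about

$$\frac1{\varepsilon^2}+\min_\nu\sum_{\ell}\frac{4^\ell N_\ell}{g_\ell(\nu)}$$

queries suffice. Here $N_\ell$ counts the competing cells at scale $2^{-\ell}$, $\nu$ is a distribution over good paths, and $g_\ell(\nu)$ is the effective number of cells over which $\nu$ spreads. A point mass gives the classical bound. We prove a nearly matching lower bound for every shape of the set of good paths (Section 3).

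The second is the solution of two minimax problems for Hölder functions (Section 4). In one, the distribution of function values is prescribed. This is the continuum analogue of knowing the arm means up to permutation. In the other, two dimensions are prescribed. Table 1 summarizes the rates.

**Table 1.** Exponent $\kappa$ in the sample complexity $\varepsilon^{-\kappa}$ for Lipschitz functions on $[0,1]^d$.

| | Near-optimal volume $\asymp r^\beta$ | Dimensions $(z,s)$ |
|---|---|---|
| Cell counting (Wang et al., 2018; Bartlett et al., 2019) | $2+d-\beta$ | $2+z$ |
| Infinitely many arms (Carpentier and Valko, 2015) | $\max\{2,\beta\}$ | n/a |
| This paper | $2+(\beta-2)_+(1-\beta/d)$ | $2+z-s$ |
| Lower bound (this paper) | $2+(\beta-2)_+(1-\beta/d)$ | $2+z-s$ |

For $2<\beta<d$, the new exponent is strictly smaller than both earlier ones. With $d=10$ and $\beta=6$, both give $\varepsilon^{-6}$, whereas the answer is $\varepsilon^{-3.6}$.

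Appendix A discusses related work and the origins of our techniques. Appendices B and C contain the proofs.

## 2 Preliminaries

A *hierarchy* is a rooted tree in which every node $v$ carries a point $x_v\in\mathcal X$ and has a finite, nonzero number of children. Typically the nodes are nested cells and $x_v$ is a cell's center. We write $|v|$ for the depth and set $r_\ell=2^{-\ell}$. Section 3 assumes no regularity of $f$.

**Complexity measure.** Fix a target level $y$ and an accuracy $\varepsilon\in(0,1]$. Neither is given to the learner, and the main case is $y=f^*$. Let $\Delta_v=y-f(x_v)$ and $L=\lceil\log_2(4/\varepsilon)\rceil$, so that $\varepsilon/8<r_L\le\varepsilon/4$.

- The *good tree* $G$ is the union of the paths from the root to depth $L$ on which every non-root node satisfies $\Delta_v\le r_{|v|}$.
- A node $v$ of depth $\ell\ge1$ is a *contender* if $\Delta_v>\varepsilon/2$ and its parent $u$ either is the root or has $\Delta_u\le4r_{\ell-1}$. Let $A_\ell$ be the set of these nodes, and let $N_\ell=|A_\ell|$.

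For a probability distribution $\nu$ on the leaves of $G$, let $\nu(v)$ be the mass at or below $v$, and let $g_\ell(\nu)=1/\sum_{|v|=\ell}\nu(v)^2$. Define

$$R=\min_\nu\sum_{\ell=1}^L\frac{4^\ell N_\ell}{g_\ell(\nu)},\qquad H(y,\varepsilon)=\frac1{\varepsilon^2}+R,\tag{1}$$

with $R=\infty$ if $G$ is empty. By Thomson's principle, $R$ is the effective resistance between the root and the leaves of $G$ when each edge into depth $\ell$ has resistance $4^\ell N_\ell$.

**Notations.** We assume $T\ge2$ and write $J=\lceil\log_2T\rceil$ and $[n]=\{1,\dots,n\}$. The symbol $\tilde\Theta$ hides constants and powers of $J$. Lower bounds use standard Gaussian noise and allow randomized algorithms.

## 3 Improved Rates on Hierarchical Partitions

Algorithm 1 descends the tree and discards nodes that are clearly inferior. When there are too many candidates to evaluate, it keeps a uniformly random subset. Uniform thinning prevents dead ends that look slightly better from systematically displacing good nodes.

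> **Algorithm 1: Thinned Search with parameter $k$**
>
> Set $S_0=\{\text{root}\}$. For $\ell=1,\dots,k$:
> 1. Let $C_\ell$ be the children of the nodes in $S_{\ell-1}$. *Nominate* a uniformly random member of $C_\ell$.
> 2. Draw a uniformly random subset $U_\ell\subseteq C_\ell$ of size $\min\{|C_\ell|,4^{k-\ell}\}$.
> 3. Query each node of $U_\ell$ exactly $32k4^\ell$ times. *Nominate* the leader, a node with the largest empirical mean.
> 4. Let $S_\ell$ be the nodes of $U_\ell$ whose empirical mean is within $2r_\ell$ of the leader's.

A run makes at most $32k^24^k$ queries and produces $2k$ nominees. For a suitable $k$, one nominee is good with constant probability. Repeating the search then creates a finite bandit with many good arms, which is where SH is fast.

On a list of $n=2^p$ entries, SH with parameter $t$ runs stages $i=0,\dots,p-1$. Stage $i$ queries each remaining entry $t2^i$ times and keeps the empirically better half.

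> **Algorithm 2: Bracketing Thinned Search (BTS)**
>
> **Input:** a budget $T$ and a list of $Q$ hierarchies. Set $T'=\lfloor T/(3QJ)\rfloor$.
>
> For each hierarchy and each $k\in[J]$:
> 1. Run Algorithm 1 independently $M=\lfloor T'/(32k^24^k)\rfloor$ times. Skip this bracket if $M=0$.
> 2. Pad the $2kM$ nominees with repeats until their number $n<4kM$ is a power of two.
> 3. Run SH with $t=\lfloor T'/(nJ)\rfloor$ to obtain a winner. Skip this bracket if $t=0$.
>
> Query every winner $T'$ times and **output** the empirically best one, or any point if there is no winner.

Each of the $QJ$ brackets uses at most $3T'$ queries, so the budget is respected.

**Theorem 1.** *There is a universal constant $c>0$ such that, for every $f$, $y$ and $\varepsilon\in(0,1]$, BTS satisfies*

$$\mathbb P\big(f(\hat x_T)<y-\varepsilon\big)\le6QJ\exp\Big(-\frac{c\,T}{QJ^6H(y,\varepsilon)}\Big),$$

*where $H$ may be computed in any of the $Q$ hierarchies.*

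Appendix B.3 gives the proof.

**Finitely many arms.** Attach one infinite path per arm to the root. Suppose the means lie in $[0,1]$, the gaps are $\Delta_1\le\Delta_2\le\cdots$, and $g(r)$ arms have gap at most $r$. If arm $i$ is the worst contender at depth $\ell$, then $4^\ell N_\ell\le64\,i/\Delta_i^2$. A uniform $\nu$ therefore gives

$$R\le\frac{64L}{g(\varepsilon/8)}\max_{i>g(\varepsilon/2)}\frac{i}{\Delta_i^2}.$$

This is the measure of Zhao et al. (2023), up to a logarithm and constant factors in the accuracy.

**Lower bound.** No substantially better bound can be expressed through $G$ and the counts $N_\ell$.

**Theorem 2.** *Let $G$ be any finite rooted tree with all leaves at depth $L\ge2$, and let $\varepsilon=4r_L$. For $\ell\in[L]$, let $N_\ell$ be any integer that is at least the number of depth-$\ell$ nodes of $G$. Define $R$ by (1). There are a hierarchy and a finite family of functions such that:*

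1. *for $y=f^*$, each function has good tree isomorphic to $G$ and at most $3N_\ell$ contenders at each depth $\ell\in[L]$;*
2. *every algorithm has $\mathbb P(\Delta(\hat x_T)\ge\varepsilon/4)\ge\frac14\exp(-25LT/R)$ on some function in the family.*

See Appendix B.5. Here $R\ge4^L$, so these functions have $H(f^*,\varepsilon)\le4R$. Theorems 1 and 2 thus agree up to logarithmic factors and a factor of four in the accuracy.

## 4 Simple Regret for Hölder Functions

Let $\mathcal X=[0,1]^d$, $\alpha\in(0,1]$, $\rho(x,x')=\|x-x'\|_\infty^\alpha$ and $D=d/\alpha$. Call $f$ *Hölder* if it is 1-Lipschitz for the metric $\rho$. All balls $B(x,u)$ are closed $\rho$-balls in $\mathcal X$, so

$$\min\{u,1\}^D=\operatorname{vol}B(0,u)\le\operatorname{vol}B(x,u)\le(2u)^D.\tag{2}$$

From now on, constants may depend on $d$ and $\alpha$.

At depth $\ell\ge1$, we use the partition into dyadic cubes of side $2^{-h_\ell}$, represented by their centers. The schedule $h_\ell$ is nondecreasing and satisfies

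$$(\ell+1)/\alpha\le h_\ell\le(\ell+1)/\alpha+3.\tag{3}$$

These cells have diameter at most $r_\ell/2$ and a common volume $u_\ell\ge(r_\ell/16)^D$.

If $\alpha$ is known, take $Q=1$. Otherwise give BTS the $Q=J^3$ schedules $h_\ell=a+\lceil j\ell/J\rceil$ with $a\in[J]$ and $j\in[J^2]$. Once $J\ge1/\alpha$, the choice $a=\lceil1/\alpha\rceil$, $j=\lceil J/\alpha\rceil$ satisfies (3) at every depth that BTS visits. The results below hold in both cases.

### 4.1 Prescribed distribution of values

Let $\mathcal X_r=\{x:\Delta(x)\le r\}$ and $V_f(r)=\operatorname{vol}\mathcal X_r$. A *profile* is a nondecreasing, right-continuous $V:[0,\infty)\to[0,1]$ with $V(r)\ge\min\{r,1\}^D$. By (2), $V_f$ is a profile whenever $f$ is Hölder. Define

$$\mathcal F(V)=\{f\text{ Hölder}:V\le V_f\le36^DV\},\qquad H_V(\varepsilon)=\sup_{\varepsilon\le r\le1}\frac{V(r)}{r^2\max\{r^D,V(\varepsilon)\}}.$$

**Theorem 3.** *Let $V$ be any profile. For all $f\in\mathcal F(V)$ and $\varepsilon,\eta\in(0,1]$, BTS satisfies*

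$$\mathbb P\big(\Delta(\hat x_T)>(1+\eta)\varepsilon\big)\le6QJ\exp\Big(-\frac{c\,\eta^2T}{QJ^7H_V(\varepsilon)}\Big).$$

*Conversely, if $V(\varepsilon)\le32^{-D}$, then every algorithm, even one that knows $V$ and $\varepsilon$, satisfies*

$$\sup_{f\in\mathcal F(V)}\mathbb P\big(\Delta(\hat x_T)\ge\varepsilon\big)\ge\frac14\exp\Big(-\frac{512^D\,T}{H_V(\varepsilon)}\Big).$$

Appendix C.2 gives the proof. No doubling or growth condition on $V$ is needed. The condition in the converse only excludes the case where a random point is already $\varepsilon$-optimal with constant probability.

The two entries of the maximum in $H_V$ correspond to the two earlier approaches. Keeping only $r^D$ gives cell counting, and keeping only $V(\varepsilon)$ gives the ratio of Zhao et al. (2023). BTS obtains the better of the two *at each scale*, which can beat both by a polynomial factor.

**Polynomial profiles.** Set $\kappa(\beta)=2+(\beta-2)_+(1-\beta/D)$.

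**Corollary 4.** *For $V(r)=\min\{r,1\}^\beta$ with $0<\beta\le D$, the minimax simple regret over $\mathcal F(V)$ is $\tilde\Theta(T^{-1/\kappa(\beta)})$, and BTS attains it.*

There is also a gain without any assumption on the level sets.

**Corollary 5.** *Let $\kappa^*=2+(D-2)_+^2/(4D)$. For every Hölder function, BTS has $\mathrm{SReg}_T\le T^{-1/\kappa^*+o(1)}$ along an infinite sequence of budgets.*

Both corollaries are proved in Appendix C.3. The worst-case rate $T^{-1/(D+2)}$ therefore cannot persist at all budgets for any fixed function. For large $D$, the exponent $\kappa^*$ is about four times smaller than $D+2$.

### 4.2 Prescribed dimensions

Volume does not record whether the good points are spread out, but resistance does. For $0\le s\le z\le D$, let $\mathcal G_K(z,s)$ consist of the Hölder functions for which:

- $\mathcal X_r$ can be covered by at most $Kr^{-z}$ balls of radius $r$, for all $r\in(0,1]$;
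- some probability measure $\nu$ on the maximizers has $\nu(B(x,r))\le Kr^s$, for all $x$ and all $r\in(0,1]$.

By Frostman's lemma, the second condition holds for some $K$ whenever $s$ is smaller than the Hausdorff dimension of the set of maximizers in the metric $\rho$.

**Theorem 6.** *For every sufficiently large fixed $K$, the minimax simple regret over $\mathcal G_K(z,s)$ is $\tilde\Theta(T^{-1/(2+z-s)})$. BTS attains it without knowing $z$, $s$ or $K$.*

See Appendix C.4. The case $s=0$ is the classical rate. When $s=z$, the rate is $T^{-1/2}$ up to logarithms, however large $z$ is. Appendix C.1 shows that we also retain the zooming bound in its finer form, which counts only suboptimal layers.

## 5 Conclusion

Effective resistance plays the role in hierarchical optimization that division by the number of good arms plays in finite bandits. It yields the minimax rates for every value distribution and every pair of dimensions.

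Several questions remain. Our logarithmic factors are not optimized, and the constants in Section 4 are exponential in $D$. The lower bounds are minimax over functions that share the stated invariants, so they do not preclude gains from further structure such as concavity. We have not treated smoothness $\alpha>1$ or noiseless evaluations.

# Appendix

## A Related work

**Black-box optimization.** The zooming and near-optimality dimensions come from Kleinberg et al. (2008) and Bubeck et al. (2011). Grill et al. (2015) and Bartlett et al. (2019) attain the corresponding rate with unknown smoothness. The latter's algorithm also proceeds depth by depth, but it keeps the empirically best cells and is analyzed along one optimal path.

Wang et al. (2018) are closest to Section 4.1. They obtain the exponent $2+D-\beta$ and prove it optimal over a sup-norm neighborhood of a reference function. That neighborhood contains functions with a single narrow spike, whose $V_f(\varepsilon)$ is far below $\varepsilon^\beta$. Their lower bound is therefore consistent with Corollary 4.

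**Other criteria.** Bachoc et al. (2021), de Montbrun and Gerchinovitz (2023) and R. Zhao (2026) study certified optimization. The first of these also observes that flat functions are easy without certification, and gives a non-certified bound that counts only suboptimal layers. Potfer and Perchet (2026) give instance-dependent bounds for cumulative regret.

**Many good arms.** Carpentier and Valko (2015) treat polynomial profiles without smoothness. Katz-Samuels and Jamieson (2020) introduced unverifiable sample complexity and bracketing, and SH is due to Karnin et al. (2013). From Zhao et al. (2023) we take the plan of tracking a population of good candidates, with the accuracy appearing only in the analysis. Lemma 8 is a variant of their theorem on SH and follows their argument.

**Search in trees.** Inverse-probability weights in tree search go back to Knuth (1975), and population search for deep nodes to Aldous and Vazirani (1994). The second-moment link between survival and resistance is due to Lyons (1992). Lemma 7 adapts it to retention probabilities that depend on the population and on noisy eliminations. Effective resistance also appears in quantum backtracking (Jarret and Wan, 2017). Running several smoothness guesses and validating their outputs follows Grill et al. (2015) and Shang et al. (2019).

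## B Improved Rates on Hierarchical Partitions

### B.1 Analysis of one search

**Lemma 7.** *If $k\ge L$ and $4^k\ge800LR$, then with probability at least $2/5$, Algorithm 1 nominates a node with $\Delta_v\le\varepsilon/2$.*

*Proof.* The leader always survives, so no $C_\ell$ is empty. Let $\mathcal H_\ell$ be the history before stage $\ell$. Put $q_\ell=|U_\ell|/|C_\ell|$ and $W_\ell=1/(q_1\cdots q_\ell)$, with $W_0=1$. Then $C_\ell$, $q_\ell$ and $W_\ell$ are $\mathcal H_\ell$-measurable.

For a node $v$ of depth $\ell$,

$$\mathbb E[W_\ell\mathbf 1\{v\in U_\ell\}\mid\mathcal H_\ell]=W_{\ell-1}\mathbf 1\{v\in C_\ell\}.$$

A node can belong to $C_{\ell+1}$ only if its parent belongs to $U_\ell$. Induction on $\ell$ gives

$$\mathbb E[W_{\ell-1}\mathbf 1\{v\in C_\ell\}]\le1.\tag{4}$$

**Step 1: three likely events.** Let $E_1$ be the event that, at every stage $\ell$, all empirical means are within $r_\ell/2$ of the true values. There are at most $4^k/3$ estimates, so $\mathbb P(E_1^c)\le\frac234^ke^{-4k}\le1/20$.

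Let $E_2$ be the event that $W_{\ell-1}|C_\ell\cap A_\ell|\le20LN_\ell$ for all $\ell\le L$. By (4), Markov's inequality and a union bound, $\mathbb P(E_2^c)\le1/20$.

Let $\nu$ attain the minimum in (1), and write $\nu(S)=\sum_{v\in S}\nu(v)$. For $\ell\le L$, define

$$\xi_\ell=W_\ell\,\nu(U_\ell)-W_{\ell-1}\,\nu(C_\ell),\qquad\chi_\ell=\mathbf 1\{W_{\ell-1}|C_\ell|\le40LN_\ell\}.$$

Since $\chi_\ell$ is $\mathcal H_\ell$-measurable, the variables $\chi_\ell\xi_\ell$ are martingale differences. Inclusion indicators in sampling without replacement have nonpositive covariances, so

$$\mathbb E[\xi_\ell^2\mid\mathcal H_\ell]\le(1-q_\ell)W_\ell W_{\ell-1}\sum_{v\in C_\ell}\nu(v)^2.$$

If $q_\ell<1$ and $\chi_\ell=1$, then $W_\ell=W_{\ell-1}|C_\ell|4^{\ell-k}\le40LN_\ell4^{\ell-k}$. Together with (4), this yields

$$\sum_{\ell\le L}\mathbb E[\chi_\ell\xi_\ell^2]\le\frac{40L}{4^k}\sum_{\ell\le L}4^\ell N_\ell\sum_{|v|=\ell}\nu(v)^2=\frac{40LR}{4^k}\le\frac1{20}.$$

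Let $Z_\ell=1+\sum_{j\le\ell}\chi_j\xi_j$, and let $E_3$ be the event that $Z_\ell>0$ for all $\ell\le L$. Kolmogorov's maximal inequality for martingales gives $\mathbb P(E_3^c)\le1/20$. Set $E=E_1\cap E_2\cap E_3$.

**Step 2: good mass survives.** Let $\tau$ be the first $\ell\le L$ at which at least half of the nodes in $C_\ell$ have $\Delta_v\le\varepsilon/2$. Set $\tau=\infty$ if there is none. We claim that on $E\cap\{\tau=\infty\}$ some leader has $\Delta_v\le\varepsilon/2$.

Suppose not. We show by induction that, for $\ell\in[L]$,

$$W_\ell\,\nu(S_\ell)=Z_\ell\qquad\text{and}\qquad\Delta_v\le4r_\ell\ \text{ for all }v\in S_\ell.$$

The first identity also holds at $\ell=0$.

At stage $\ell$, the parent of every node in $C_\ell$ is the root or has gap at most $4r_{\ell-1}$. As $\tau=\infty$, more than half of $C_\ell$ lies in $A_\ell$, and $E_2$ gives $\chi_\ell=1$. Since $\nu(C_\ell)=\nu(S_{\ell-1})$, we obtain $W_\ell\,\nu(U_\ell)=Z_\ell>0$. Hence $U_\ell$ meets $G$.

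Every node of $U_\ell\cap G$ has empirical mean at least $y-3r_\ell/2$. The leader's true value is below $y$ by supposition, so its empirical mean is at most $y+r_\ell/2$. All of $U_\ell\cap G$ therefore survives, and $\nu(S_\ell)=\nu(U_\ell)$. Moreover, every survivor has true value at least

$$y-3r_\ell/2-2r_\ell-r_\ell/2=y-4r_\ell.$$

This completes the induction. At stage $L$, the leader has empirical mean at least $y-3r_L/2$, and so has true value at least $y-2r_L\ge y-\varepsilon/2$. This contradiction proves the claim.

**Step 3: conclusion.** The event $\{\tau=\ell\}$ is determined by $\mathcal H_\ell$. On it, the random nominee of stage $\ell$ succeeds with conditional probability at least $1/2$. The success probability is therefore at least

$$\tfrac12\mathbb P(\tau\le L)+\mathbb P(E,\tau=\infty)\ge\tfrac12\mathbb P(E)\ge\tfrac{17}{40}.\qquad\square$$

### B.2 Sequential Halving with many good entries

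**Lemma 8.** *Suppose that at least $m$ of $n=2^p$ entries have value at least $y'$, where $1\le m\le n/2$. If $\zeta>0$ and $t\ge64/\zeta^2$, then SH returns an entry of value at least $y'-p\zeta$ with probability at least $1-2pe^{-m}$.*

*Proof.* Let $n_i=n/2^i$ and $m_i=\lceil m/2^i\rceil$. Let $F_i$ be the event that, after $i$ stages, at least $m_i$ remaining entries have value at least $y'-i\zeta$. The event $F_0$ holds, and $F_p$ is the conclusion.

Condition on a history satisfying $F_i$, and mark $m_i$ such entries. Call an entry *low* or *high* if its estimate in stage $i$ is more than $\zeta/2$ below or above its value. Each of these events has probability at most $\exp(-8\cdot2^i)$, and distinct entries are independent.

Suppose $F_{i+1}$ fails. Then fewer than $m/2^{i+1}$ survivors have value at least $y'-(i+1)\zeta$. Hence at least $m_i/2$ marked entries are eliminated, and at least $n_i/4$ survivors have value below $y'-(i+1)\zeta$. Either all of the former are low or all of the latter are high, since otherwise an eliminated entry would have a strictly larger estimate than a survivor.

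A union bound over subsets bounds the conditional probability of this by

$$2^{m_i}e^{-4\cdot2^im_i}+2^{n_i}e^{-2\cdot2^in_i}\le2e^{-m}.$$

Summing over the $p$ stages finishes the proof. $\square$

### B.3 Proof of Theorem 1

Write $H=H(y,\varepsilon)$ and $\lambda=T/(307200\,QJ^6H)$. We prove the bound $6QJe^{-2\lambda/25}$. It is trivial for $\lambda<1$, so assume $\lambda\ge1$.

Let $k$ be the least integer with $4^k\ge800J^3H$. Then $4^k\le3200J^3H\le T$, so $k\le J$. Also $4^L<64/\varepsilon^2<4^k$, so $L<k$. Thus Lemma 7 applies to bracket $k$ of the chosen hierarchy. This bracket makes $M\ge\lfloor\lambda\rfloor\ge1$ runs.

By Hoeffding's inequality, at least $m=\lceil M/5\rceil\le n/2$ runs succeed, except with probability $e^{-2M/25}$.

Next, $T'/(nJ)\ge8\cdot4^k/J\ge6400J^2/\varepsilon^2$. Hence $t\ge64/\zeta^2$ for $\zeta=\varepsilon/(4J)$. Since $n\le T$, SH has at most $J$ stages. By Lemma 8, the winner has value at least $y-3\varepsilon/4$, except with probability $2Je^{-M/5}$.

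Finally, $T'\ge128M/\varepsilon^2$. All final estimates are therefore accurate to $\varepsilon/8$, except with probability $2QJe^{-M}$.

Outside these three events, $f(\hat x_T)\ge y-\varepsilon$. Their total probability is at most $5QJe^{-2M/25}\le6QJe^{-2\lambda/25}$. $\square$

### B.4 A change of measure

All three lower bounds use the following standard argument.

**Lemma 9.** *Let $f_0=-\Delta_0$ be fixed, and let $f_\theta=-\Delta_\theta$ be a random function with supremum zero. Suppose that, for every $x$,*

$$\mathbb E_\theta(\Delta_\theta(x)-\Delta_0(x))^2\le\Lambda\qquad\text{and}\qquad\mathbb P_\theta(\Delta_\theta(x)<\varepsilon)\le\tfrac12.$$

*Then every algorithm has $\mathbb P(\Delta(\hat x_T)\ge\varepsilon)\ge\frac14e^{-\Lambda T}$ on some $f_\theta$.*

*Proof.* Let $P$ and $P'$ be the joint laws of $\theta$ and the interaction when observations come from $f_0$ and from $f_\theta$, respectively. Under $P$, the interaction is independent of $\theta$. The chain rule therefore gives $\mathrm{KL}(P\|P')\le\Lambda T/2$, and the event $F=\{\Delta_\theta(\hat x_T)\ge\varepsilon\}$ has $P(F)\ge1/2$. By data processing,

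$$\Lambda T/2\ge P(F)\ln(1/P'(F))-\ln2.$$

Thus $P'(F)\ge\frac14e^{-\Lambda T}$, and $P'(F)$ is the error probability averaged over $\theta$. $\square$

### B.5 Proof of Theorem 2

Give each edge of $G$ into depth $\ell$ the capacity $1/(4^\ell N_\ell)$. Take a minimum cut between the root and the leaves, viewed as a set $\Pi$ of non-root nodes that meets each root-to-leaf path exactly once. With $\Pi_\ell$ denoting its part at depth $\ell$, its capacity is

$$\Phi=\sum_\ell\frac{|\Pi_\ell|}{4^\ell N_\ell}.$$

By the max-flow min-cut theorem, some $\nu$ has $\nu(v)\le1/(4^\ell N_\ell\Phi)$ for all $v$ of depth $\ell$. Since $\sum_{|v|=\ell}\nu(v)^2\le\max_{|v|=\ell}\nu(v)$, we get $R\le L/\Phi$.

**Construction.** Extend every leaf of $G$ by an infinite path. Replace the subtree rooted at each $v\in\Pi_\ell$ by $K_\ell=1+\lceil N_\ell/|\Pi_\ell|\rceil$ sibling copies. This is the hierarchy, and $\mathcal X$ is its node set.

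Set $\Delta_0(u)=r_{|u|}$ outside the copies, and $\Delta_0=5r_\ell$ throughout every copy rooted at depth $\ell$. Let $\theta$ choose one copy uniformly for each $v\in\Pi$. Set $\Delta_\theta(u)=r_{|u|}$ on the chosen copies and $\Delta_\theta=\Delta_0$ elsewhere. Then $f_\theta=-\Delta_\theta$ has supremum zero.

**Property 1.** The root of an unchosen copy is not good, so the good tree is isomorphic to $G$. Every node $u$ of an unchosen copy has gap above $4r_{|u|}$, so its children are not contenders. A contender at depth $\ell\le L$ is therefore in the good tree or is the root of an unchosen copy. There are at most $N_\ell+|\Pi_\ell|(K_\ell-1)\le3N_\ell$ such nodes.

**Property 2.** Nodes outside the copies have gap above $r_L=\varepsilon/4$, and their values do not depend on $\theta$. Consider a node in a copy rooted at depth $\ell$. Unless that copy is chosen, which has probability $1/K_\ell\le1/2$, its gap is $5r_\ell>\varepsilon/4$. Its mean squared change is at most

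$$25r_\ell^2/K_\ell\le25\Phi\le25L/R.$$

Apply Lemma 9 at accuracy $\varepsilon/4$. $\square$

## C Simple Regret for Hölder Functions

### C.1 Good cells and contenders

Two facts follow from the diameter bound on the cells.

**(a)** A cell of depth $\ell\ge1$ that contains a point with $f\ge y$ has $\Delta_v\le r_\ell/2$. Hence any probability measure on $\{f\ge y\}$ induces a distribution on the leaves of $G$.

**(b)** A contender of depth $\ell$ is contained in $\{f\ge y-9r_\ell\}$. Indeed, for $\ell\ge2$ its parent has gap at most $8r_\ell$ and diameter at most $r_\ell$. For $\ell=1$ and $y\le f^*$, use $\Delta\le1$. Consequently,

$$N_\ell\le V_f(f^*-y+9r_\ell)/u_\ell.$$

To recover the zooming bound, take $y=f^*$ and a point mass at a maximizer. Let $Y_j$ be the number of balls of radius $r_j$ needed to cover the layer $\{r_{j+1}<\Delta\le r_j\}$. The center of a depth-$\ell$ contender lies in a layer with $\ell-4\le j\le L$, and each ball covering that layer contains $O(1)$ such centers. Summing over $\ell$ gives $R=O(\sum_{j\le L}4^jY_j)$.

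### C.2 Proof of Theorem 3

**Upper bound.** Since $H_{V_f}\le36^DH_V$, we may assume $V=V_f$. Apply Theorem 1 with $y=f^*-\varepsilon$ and accuracy $\eta\varepsilon$, so that $L=\lceil\log_2(4/(\eta\varepsilon))\rceil$. Let $\nu$ be uniform on $\mathcal X_\varepsilon$, which is allowed by (a).

Fix $\ell\le L$ and put $r=\min\{1,\varepsilon+9r_\ell\}$. We have $1/g_\ell(\nu)\le\min\{1,u_\ell/V(\varepsilon)\}$, so (b) gives

$$\frac{N_\ell}{g_\ell(\nu)}\le\frac{V(r)}{\max\{u_\ell,V(\varepsilon)\}}\le\frac{160^D\,V(r)}{\max\{r^D,V(\varepsilon)\}}.$$

The last step uses $r\le10\max\{\varepsilon,r_\ell\}$, $u_\ell\ge(r_\ell/16)^D$ and $V(\varepsilon)\ge\varepsilon^D$.

Since $r_\ell>\eta\varepsilon/8$, we have $r\le17r_\ell/\eta$, that is, $4^\ell\le289/(\eta r)^2$. Each summand of (1) is therefore $O(\eta^{-2}H_V(\varepsilon))$. As $H_V(\varepsilon)\ge\varepsilon^{-2}$, it follows that

$$H(y,\eta\varepsilon)=O\big(L\eta^{-2}H_V(\varepsilon)\big).$$

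This proves the claim when $L\le J$. If $L>J$, then $\eta^{-2}H_V(\varepsilon)\ge T^2/16$, and the claim is trivial for small $c$.

**Lower bound.** Let $w=V(\varepsilon)^{1/D}$, so that $\varepsilon\le w\le1/32$. Fix any $r\in[\varepsilon,1/32]$. We hide a peak of radius about $w$ in a broad region that is $r$-optimal.

*Step 1: construction.* Define

$$P_0(t)=16\big(t+V(t)^{1/D}\big),\qquad P_1(t)=t+V(\min\{t,\varepsilon\})^{1/D},$$

and let $\psi_i(u)=\min\{t\ge0:P_i(t)\ge u\}$. By right-continuity, $\psi_i(u)\le t$ if and only if $u\le P_i(t)$. The function $\psi_0$ is $\frac1{16}$-Lipschitz. The function $\psi_1$ is 1-Lipschitz, with $\psi_1(0)=0$ and $\psi_1(u)\ge u-w$.

Let $a=\min\{1,P_0(r)\}$. Then $a\ge16(r+w)$ and $a^D\ge V(r)$. Draw $\theta$ uniformly from $B(0,a/2)$ and set

$$\Delta_0(x)=\max\{\varepsilon,\psi_0(\rho(x,0))\},\qquad\Delta_\theta(x)=\min\{\Delta_0(x),\psi_1(\rho(x,\theta))\}.$$

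*Step 2: membership in the class.* The function $f_\theta=-\Delta_\theta$ is Hölder and has maximum zero. For $t<\varepsilon$, its $t$-optimal set is $B(\theta,P_1(t))$. By (2), this set has volume between $V(t)$ and $4^DV(t)$.

For $t\in[\varepsilon,1]$, the $t$-optimal set is $B(\theta,P_1(t))\cup B(0,P_0(t))$. Its volume lies between $V(t)$ and $(4^D+32^D)V(t)\le36^DV(t)$. Thus $f_\theta\in\mathcal F(V)$.

*Step 3: the peak is hard to find.* We have $\Delta_0\le r$ on $B(0,a)$. If $\Delta_\theta(x)\ne\Delta_0(x)$, then

$$\rho(x,\theta)-w<\Delta_0(x)\le r+\rho(x,\theta)/16.$$

Hence $\rho(x,\theta)\le2(r+w)\le a/2$. This places $x$ in $B(0,a)$, so the two functions differ at $x$ by at most $r$.

For fixed $x$, (2) bounds the probability that they differ by

$$\Big(\frac{8(r+w)}a\Big)^D\le\min\Big\{\frac12,\ \frac{16^D\max\{r^D,V(\varepsilon)\}}{V(r)}\Big\}.$$

They must differ whenever $\Delta_\theta(x)<\varepsilon$. Lemma 9 therefore applies with

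$$\Lambda=16^Dr^2\max\{r^D,V(\varepsilon)\}/V(r).$$

*Step 4: choice of scale.* The ratio defining $H_V(\varepsilon)$ is at most $32^{D+2}$ for $r\ge1/32$, and equals $\varepsilon^{-2}\ge32^2$ at $r=\varepsilon$. Its supremum over $[\varepsilon,1/32]$ is therefore at least $32^{-D}H_V(\varepsilon)$. Optimizing over $r$ completes the proof. $\square$

### C.3 Proofs of Corollaries 4 and 5

For $V(r)=r^\beta$, let $r_*=\varepsilon^{\beta/D}\in[\varepsilon,1]$. On $[r_*,1]$, the ratio defining $H_V$ is $r^{\beta-2-D}$, which decreases. On $[\varepsilon,r_*]$, it is $r^{\beta-2}\varepsilon^{-\beta}$. The maximum is thus at $r=\varepsilon$ if $\beta\le2$, and at $r=r_*$ otherwise. In both cases $H_V(\varepsilon)=\varepsilon^{-\kappa(\beta)}$.

For the upper bound in Corollary 4, apply Theorem 3 with $\eta=1$ and $\varepsilon^{\kappa(\beta)}=CQJ^8/T$. For a large constant $C$ and large $T$, the error probability is at most $1/T$. Since $\Delta\le1$, we get $\mathrm{SReg}_T\le2\varepsilon+1/T$. For the lower bound, take $\varepsilon=T^{-1/\kappa(\beta)}$.

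For Corollary 5, let

$$\beta=\liminf_{r\to0}\frac{\ln V_f(r)}{\ln r}\in[0,D],$$

and fix $\gamma>0$. Then $V_f(r)\le C_\gamma r^{\beta-\gamma}$ on $(0,1]$, while $V_f(\varepsilon)\ge\varepsilon^{\beta+\gamma}$ along a sequence $\varepsilon\to0$. On this sequence, the calculation above, which also holds for $\beta=0$, gives

$$H_{V_f}(\varepsilon)\le C_\gamma\,\varepsilon^{-\kappa(\beta)-2\gamma}.$$

With $T=\lceil\varepsilon^{-\kappa(\beta)-3\gamma}\rceil$, Theorem 3 yields $\mathrm{SReg}_T\le3\varepsilon$ for all small $\varepsilon$ in the sequence. Let $\gamma\to0$ along a diagonal sequence, and note that $\max_{\beta\in[0,D]}\kappa(\beta)=\kappa^*$. $\square$

### C.4 Proof of Theorem 6

**Upper bound.** Take $y=f^*$ and the measure $\nu$ from the definition of the class. A depth-$\ell$ cell lies in a ball of radius $r_\ell$, so $1/g_\ell(\nu)\le Kr_\ell^s$. The covering condition and (2) give $V_f(r)\le2^DKr^{D-z}$, so $N_\ell=O(r_\ell^{-z})$ by (b).

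Summing the geometric series in (1) gives $H(f^*,\varepsilon)=O(\varepsilon^{-(2+z-s)})$. Theorem 1 then bounds the simple regret as in Appendix C.3.

**Lower bound.** Encode points by bit sequences, with position $d(j-1)+i$ holding the $j$th binary digit of coordinate $i$. A prefix of length $dj$ specifies a closed dyadic cube of diameter $2^{-\alpha j}$. A ball of radius comparable to this diameter meets $O(1)$ such cubes.

Choose evenly spaced sets of positions $I\subseteq I'\subseteq\mathbb N$ such that

$$|I\cap[n]|=sn/D+O(1),\qquad|I'\cap[n]|=zn/D+O(1).$$

By modifying two positions, we may assume $1\in I'\setminus I$ and $d+1\notin I'$. Let $\Gamma$ be the compact set of points whose bits vanish outside $I'$.

Fix $\varepsilon\le1/8$, and let $h$ be the least integer with $2^{-\alpha h}\le\varepsilon$. Let $\theta$ be a uniformly random assignment of the bits in $(I'\setminus I)\cap[dh]$. Define $\Gamma_\theta\subseteq\Gamma$ by fixing these bits to $\theta$, leaving the bits in $I$ free, and setting all others to zero. Put

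$$\Delta_0(x)=\max\{\varepsilon,\rho(x,\Gamma)\},\qquad\Delta_\theta(x)=\min\{\Delta_0(x),\rho(x,\Gamma_\theta)\}.$$

The function $f_\theta=-\Delta_\theta$ is Hölder, and its set of maximizers is $\Gamma_\theta$. Its $r$-optimal set lies in the $r$-neighborhood of $\Gamma$. Counting prefixes shows that $O(r^{-z})$ balls of radius $r$ cover this neighborhood. Independent fair bits on $I$ define a measure on $\Gamma_\theta$ that gives mass $O(r^s)$ to every ball of radius $r$. These constants do not depend on $\varepsilon$, so $f_\theta\in\mathcal G_K(z,s)$ for large $K$.

The functions $\Delta_\theta$ and $\Delta_0$ differ at $x$ only if $\rho(x,\Gamma_\theta)<\varepsilon$, and then by at most $\varepsilon$. The same event is necessary for $\Delta_\theta(x)<\varepsilon$. We bound its probability in two ways.

- The ball $B(x,\varepsilon)$ meets $O(1)$ cubes with prefixes of length $dh$, and each prefix is compatible with at most one $\theta$. The probability is therefore $O(\varepsilon^{z-s})$.
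- According to the first bit of $\theta$, all points of $\Gamma_\theta$ have first coordinate in $[0,1/4]$ or all have it in $[1/2,3/4]$. These two slabs are at $\rho$-distance at least $1/4\ge2\varepsilon$, so the probability is at most $1/2$.

Lemma 9 applies with $\Lambda=O(\varepsilon^{2+z-s})$. For large $T$, taking $\varepsilon=T^{-1/(2+z-s)}$ gives $\mathrm{SReg}_T=\Omega(\varepsilon)$. $\square$
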